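\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Op}{\mathcal{O}_p}

\begin{document}

\begin{frontmatter}

\title{A short proof of consistency for sparse invariant coordinate selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sparse invariant coordinate selection, SICS, is a method of Heinonen and Virta that estimates sparse loadings from two scatter matrices by LASSO-penalized least squares. This work gives a short, elementary proof of their main theorem, by which the first loading vector converges at the rate of the scatter matrices. After a change of variables, the proof consists of comparing the minimizer with two other points. It yields an explicit finite-sample bound and a weaker condition on the penalty, which is shown to be necessary. The same comparisons also handle several components and give a short proof of the breakdown result for SICS.
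\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:introduction}

Latent components of multivariate data are easiest to interpret when each of them involves only a few variables. Such sparsity is usually obtained by penalization, and one then wants to know how much accuracy the penalty costs. This article concerns that question for independent component analysis (ICA), whose model is
\begin{align*}
    x = \Omega z + \mu.
\end{align*}
Here only $x \in \mathbb{R}^p$ is observed, the coordinates of $z$ are independent, $\mu$ is a constant vector, and the loading vectors to be estimated are the rows of $\Omega^{-1}$.

Invariant coordinate selection (ICS) \cite{tyler2009} diagonalizes two scatter matrices simultaneously, and for a suitable pair of scatters this recovers the ICA loadings \cite{oja2006}. Heinonen and Virta \cite{heinonen2026} introduced a sparse version, SICS, based on the regression criteria of \cite{zou2006,li2007}. Their main theorem \cite[Theorem 4]{heinonen2026} says that, if the scatter matrices converge at rate $c_n$ and the penalty parameter is $o(1/c_n)$, then the first SICS loading vector also converges at rate $c_n$.

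Our aim is to give a simpler proof of this theorem. The argument in \cite{heinonen2026}, the only one we know of, takes four lemmas and three corollaries and goes through the unpenalized sample solution. The distance from SICS to that solution is bounded by profiling out one parameter and estimating the resulting non-quadratic function in three separate cases. The distance from there to the population solution is bounded using affine equivariance and cited results on eigenvector perturbation. The proof given here needs none of these steps.

Related estimators have been studied by several authors: \cite{knight2000} derived the fixed-dimensional asymptotics of LASSO regression; \cite[Theorem 1]{chen2010} found a root-$n$ consistent local minimizer for a generalized eigenvalue criterion with a row-wise penalty; \cite{vu2013} obtained minimax rates for sparse principal subspaces. In technique we are closest to Vu and Lei \cite{vu2013}, and our eigenvector estimate is a version of their curvature lemma and variational $\sin\Theta$ argument \cite[Lemma 4.2 and Corollary 4.1]{vu2013}. The underlying principle, that quadratic growth makes a minimizer stable under Lipschitz perturbations, is classical \cite[Section 4.4]{bonnans2000}. The completion of the square from which we start is used in \cite{zou2006,heinonen2026} to derive algorithms. What we add is a choice of comparison points that lets the two parameters of SICS be treated one at a time.

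The contributions of this paper are as follows:
\begin{itemize}
    \item We give a self-contained proof of the consistency theorem, in a stronger form that has explicit constants and holds for every value of the penalty parameter.
    \item We determine exactly which penalty sequences preserve the rate $c_n$.
    \item We extend the rate to any number of components, a case left open in the discussion of \cite{heinonen2026}.
    \item We reprove the breakdown result \cite[Theorem 5]{heinonen2026} using only one of its three conditions.
\end{itemize}

Section~\ref{sec:background} defines SICS and rewrites its criterion, Section~\ref{sec:results} states the results, and Section~\ref{sec:discussion} discusses their scope. The whole proof of the main theorem consists of Lemma~\ref{lem:square} and \ref{app:main}. The additional results are proven in \ref{app:other}. For vectors, we write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$-norm. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\phi_j(S)$ is the $j$th largest eigenvalue of a symmetric $S$.

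\section{Theoretical background}\label{sec:background}

\subsection{ICS solution from two scatter matrices}

A scatter matrix is a symmetric positive definite matrix, computed from a distribution or a sample, that transforms like the covariance matrix under invertible affine maps. Of these properties we use only symmetry and positive definiteness. Given two such $p \times p$ matrices $S_1, S_2$, put
\begin{align*}
    W := S_1^{-1/2} \quad \mbox{and} \quad K := W S_2 W.
\end{align*}
Let $d_1 \geq \dots \geq d_p > 0$ be the eigenvalues of $K$, with orthonormal eigenvectors $u_1, \dots, u_p$, and set $d_{p+1} := 0$. The ICS loading vectors are $W u_1, \dots, W u_p$.

\subsection{Regression formulation of SICS}

\begin{definition}\label{def:sics}
\cite{heinonen2026} Let $1 \leq k \leq p$ and $\lambda_1, \dots, \lambda_k \geq 0$, and let $r_1, \dots, r_p$ be the columns of $S_2^{1/2}$. A \emph{SICS solution} is a minimizer of
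\begin{align*}
    f(A, B) := \sum_{j=1}^p \| W r_j - A B^\top r_j \|^2 + P(B), \qquad P(B) := \sum_{m=1}^k \lambda_m \| \beta_m \|_1,
\end{align*}
over the $p \times k$ matrices $A = (\alpha_1, \dots, \alpha_k)$ and $B = (\beta_1, \dots, \beta_k)$ with $A^\top A = I_k$.
\end{definition}

We replace the variable $B$ by the residual $E := B - WA$, after which the two variables interact only through the penalty.

\begin{lemma}\label{lem:square}
For $A, E \in \mathbb{R}^{p \times k}$ with $A^\top A = I_k$,
\begin{align*}
    f(A, WA + E) = \tr(K) - \tr(A^\top K A) + \tr(E^\top S_2 E) + P(WA + E).
\end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:square}]
Since $\sum_j r_j r_j^\top = S_2$ and $A^\top A = I_k$, expanding the squares gives
\begin{align}\label{eq:expanded}
    f(A, B) = \tr(K) - 2 \tr(A^\top W S_2 B) + \tr(B^\top S_2 B) + P(B).
\end{align}
On substituting $B = WA + E$, the cross terms $\pm 2 \tr(A^\top W S_2 E)$ cancel.
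\end{proof}

The lemma has two immediate consequences. (i) A SICS solution exists, since $A$ ranges over a compact set and the criterion is continuous and coercive in $E$. (ii) If $k = 1$, $d_1 > d_2$ and there is no penalty, the solutions are exactly $\pm(u_1, b)$, where $b := W u_1$. This vector $b$ is the target of estimation.

\section{Properties of sparse ICS}\label{sec:results}

\subsection{Consistency of SICS}

Let $S_{n1}, S_{n2}$ be sample scatter matrices, and let $W_n, K_n, f_n$ be the corresponding versions of $W, K, f$. The asymptotic assumption is that, for a fixed $p$ and some sequence $c_n \rightarrow \infty$,
\begin{align}\label{eq:rate}
    c_n (S_{n1} - S_1) = \Op(1) \quad \mbox{and} \quad c_n (S_{n2} - S_2) = \Op(1).
\end{align}

\begin{theorem}\label{theo:main}
Assume that $\gamma := d_1 - d_2 > 0$. Let $(a_n, b_n)$ be any SICS solution for $S_{n1}, S_{n2}$ with $k = 1$ and penalty parameter $\lambda_n \geq 0$. Then there are signs $s_n \in \{-1, 1\}$ such that
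\begin{align}\label{eq:bound}
    \| s_n b_n - b \| \leq \frac{\lambda_n \sqrt{p}}{\phi_p(S_{n2})} + \frac{2 \| W_n \|_2}{\gamma} \Big( 2 \| K_n - K \|_2 + \lambda_n \sqrt{p} \, \| W_n \|_2 \Big) + \| W_n - W \|_2.
\end{align}
Under \eqref{eq:rate}, the right-hand side is $\Op(1/c_n + \lambda_n)$. In particular, if $c_n \lambda_n$ is bounded, then
\begin{align*}
    c_n \| s_n b_n - b \| = \Op(1).
\end{align*}
\end{theorem}

The case $c_n \lambda_n \rightarrow 0$ is \cite[Theorem 4]{heinonen2026}. The condition $d_1 > d_2$ is not an extra hypothesis. It is a standing assumption in \cite{heinonen2026}, made in Definition 4 there and again at the start of the proof, and without it $b$ is not determined up to sign.

The idea of the proof, given in \ref{app:main}, is to modify the minimizer in two ways. First we keep $a_n$ and set the residual to zero, which cancels the term containing $K_n$ and bounds the residual. Then we keep the residual and move $a_n$ to the population eigenvector, which cancels the quadratic term in the residual and bounds the error of $a_n$. Each time, a squared distance is bounded by a small multiple of the same distance.

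The condition on the penalty in Theorem~\ref{theo:main} cannot be weakened further.

\begin{theorem}\label{theo:converse}
In the setting of Theorem~\ref{theo:main}, assume \eqref{eq:rate} and let $\lambda_n$ be non-random. If $c_n \| s_n b_n - b \| = \Op(1)$ for some signs $s_n$, then $c_n \lambda_n$ is bounded.
\end{theorem}

For root-$n$ consistent scatters, SICS is therefore root-$n$ consistent if and only if $\lambda_n = \mathcal{O}(n^{-1/2})$. After rescaling, this is the order familiar from LASSO regression \cite{knight2000}.

\subsection{Consistency for several components}

For $k > 1$, the unpenalized criterion determines $B$ only up to a rotation. Algorithm 1 of \cite{heinonen2026} resolves this by rotating $A$ so that $A^\top K_n A$ is diagonal and then refitting $B$. The next result gives the rate both before and after such a step. Write $U := (u_1, \dots, u_k)$.

\begin{theorem}\label{theo:several}
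Assume \eqref{eq:rate} and $d_k > d_{k+1}$. Let $(A_n, B_n)$ be any SICS solution for $S_{n1}, S_{n2}$ with $k$ components and penalty parameters in $[0, \lambda_n]$, and put $\delta_n := 1/c_n + \lambda_n$.
\begin{itemize}
    \item[(i)] There are orthogonal $k \times k$ matrices $O_n$ such that $A_n = U O_n + \Op(\delta_n)$ and $B_n = W U O_n + \Op(\delta_n)$.
    \item[(ii)] Assume also that $d_1 > \dots > d_k$. Let $Q_n$ be orthogonal and such that $Q_n^\top A_n^\top K_n A_n Q_n$ is diagonal with non-increasing diagonal, and let $\tilde{B}_n$ minimize $B \mapsto f_n(A_n Q_n, B)$. Then $\tilde{B}_n = W U J_n + \Op(\delta_n)$ for some diagonal matrices $J_n$ with diagonal elements $\pm 1$.
\end{itemize}
\end{theorem}

\subsection{Robustness of SICS}

The first of our two comparisons also bounds the size of a solution.

\begin{theorem}\label{theo:robust}
For all positive definite $S_1, S_2$, all $k$ and all penalty parameters, every SICS solution $(A, B)$ satisfies
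\begin{align*}
    \| B \|_F \leq \sqrt{p} \, \| S_1^{-1/2} \|_F.
\end{align*}
\end{theorem}

Thus $B$ stays bounded over any family of contaminated samples on which $S_1^{-1/2}$ stays bounded. This is the conclusion of \cite[Theorem 5]{heinonen2026}, where it is additionally assumed that $S_2$ is bounded and that $\phi_p(S_2)$ is bounded away from zero over the family.

\section{Discussion}\label{sec:discussion}

Since affine equivariance is never used, the results apply to any positive definite matrix estimates, shrinkage estimates included. Moreover, the bound \eqref{eq:bound} holds sample by sample, so the rate $c_n$ is retained by any data-driven penalty parameter of order $\Op(1/c_n)$.

Like the theorems of \cite{heinonen2026}, our results concern global minimizers of the criterion. They do not show that the alternating algorithm reaches one, or that the zero loadings are identified correctly. The case of growing $p$ is not treated either. A useful bound there would have to exploit the sparsity of $b$, which the inequality $\|\cdot\|_1 \leq \sqrt{p}\,\|\cdot\|$ used in our proof ignores.

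\appendix

\section{Proof of Theorem \ref{theo:main}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{theo:main}]
Write $u := u_1$. As $(-a_n, -b_n)$ is also a solution, we may absorb the sign $s_n$ and assume that $t := u^\top a_n \in [0, 1]$. Put $e_n := b_n - W_n a_n$ and $h_n := a_n - u$. By Lemma~\ref{lem:square}, the pair $(a_n, e_n)$ minimizes
\begin{align*}
    g(a, e) := - a^\top K_n a + e^\top S_{n2} e + \lambda_n \| W_n a + e \|_1, \qquad \| a \| = 1, \quad e \in \mathbb{R}^p.
\end{align*}
Since $\| v \|_1 - \| w \|_1 \leq \sqrt{p} \, \| v - w \|$, the two inequalities $g(a_n, e_n) \leq g(a_n, 0)$ and $g(a_n, e_n) \leq g(u, e_n)$ give, respectively,
\begin{align}
    \phi_p(S_{n2}) \| e_n \|^2 \leq e_n^\top S_{n2} e_n &\leq \lambda_n \sqrt{p} \, \| e_n \|, \label{eq:first} \\
    u^\top K_n u - a_n^\top K_n a_n &\leq \lambda_n \sqrt{p} \, \| W_n \|_2 \| h_n \|. \label{eq:second}
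\end{align}
We have $a_n^\top K a_n \leq d_1 t^2 + d_2 (1 - t^2) = d_1 - \gamma (1 - t^2)$ and $1 - t^2 \geq 1 - t = \| h_n \|^2/2$. Hence the left-hand side of \eqref{eq:second} is
\begin{align*}
    d_1 - a_n^\top K a_n - h_n^\top (K_n - K)(a_n + u) \geq \frac{\gamma}{2} \| h_n \|^2 - 2 \| K_n - K \|_2 \| h_n \|.
\end{align*}
Cancelling $\| e_n \|$ in \eqref{eq:first} and $\| h_n \|$ in \eqref{eq:second}, we get the following bounds, which are trivial when the respective norm is zero:
\begin{align*}
    \| e_n \| \leq \frac{\lambda_n \sqrt{p}}{\phi_p(S_{n2})} \quad \mbox{and} \quad \| h_n \| \leq \frac{2}{\gamma} \Big( 2 \| K_n - K \|_2 + \lambda_n \sqrt{p} \, \| W_n \|_2 \Big).
\end{align*}
As $b_n - b = e_n + W_n h_n + (W_n - W) u$, this proves \eqref{eq:bound}.

Assume now \eqref{eq:rate}. By continuity, $\| W_n \|_2$ and $1/\phi_p(S_{n2})$ are $\Op(1)$. It remains to use the standard fact that $S \mapsto S^{-1/2}$ is locally Lipschitz (cf.\ \cite{hemmen1980}), which we verify for completeness. With $Z := W_n - W$ we have $W_n Z + Z W = S_{n1}^{-1} - S_1^{-1}$, so that
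\begin{align*}
    \phi_p(W) \| Z \|_F^2 \leq \tr\{ Z (W_n + W) Z \} = \tr\{ Z (S_{n1}^{-1} - S_1^{-1}) \} \leq \| Z \|_F \, \| S_{n1}^{-1} (S_1 - S_{n1}) S_1^{-1} \|_F.
\end{align*}
Together with $K_n = W_n S_{n2} W_n$, this gives
\begin{align}\label{eq:WK}
    W_n - W = \Op(1/c_n) \quad \mbox{and} \quad K_n - K = \Op(1/c_n),
\end{align}
and the right-hand side of \eqref{eq:bound} is $\Op(1/c_n + \lambda_n)$.
\end{proof}

\section{Proofs of Theorems \ref{theo:converse}--\ref{theo:robust}}\label{app:other}

Nothing in this appendix is needed for Theorem~\ref{theo:main}. We reuse \eqref{eq:WK}, whose derivation relied only on \eqref{eq:rate}.

\begin{proof}[Proof of Theorem \ref{theo:converse}]
By \eqref{eq:expanded}, the optimality of $a_n$ gives $a_n^\top W_n S_{n2} b_n = \| W_n S_{n2} b_n \|$. On $\tau > 0$, the function $\tau \mapsto f_n(a_n, \tau b_n)$ is a polynomial with a minimum at $\tau = 1$. Its derivative vanishes there, that is,
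\begin{align*}
    \lambda_n \| b_n \|_1 = 2 \| W_n S_{n2} b_n \| - 2 b_n^\top S_{n2} b_n.
\end{align*}
Both sides are unchanged when $b_n$ is replaced by $s_n b_n = b + \Op(1/c_n)$. Since $\| W S_2 b \| = d_1 = b^\top S_2 b$, the right-hand side is $\Op(1/c_n)$ by \eqref{eq:rate} and \eqref{eq:WK}. As $\| b_n \|_1 \rightarrow_p \| b \|_1 > 0$, the non-random sequence $c_n \lambda_n$ is $\Op(1)$, and hence bounded.
\end{proof}

The next proof repeats that of Theorem~\ref{theo:main}, with the choice of sign replaced by the usual Procrustes alignment, used in the same way in \cite{yu2015}.

\begin{proof}[Proof of Theorem \ref{theo:several}]
(i) Take a polar decomposition $U^\top A_n = O_n H$, where $O_n$ is orthogonal and $H$ is symmetric with eigenvalues in $[0, 1]$. Put $V := U O_n$ and $E_n := B_n - W_n A_n$. The penalty is Lipschitz in the Frobenius norm with constant $L_n := \lambda_n \sqrt{pk}$. Comparing $(A_n, E_n)$ with $(A_n, 0)$ and with $(V, E_n)$ in Lemma~\ref{lem:square} gives
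\begin{align}
    \phi_p(S_{n2}) \| E_n \|_F^2 &\leq L_n \| E_n \|_F, \label{eq:first_k} \\
    \tr(V^\top K_n V) - \tr(A_n^\top K_n A_n) &\leq L_n \| W_n \|_2 \| A_n - V \|_F. \label{eq:second_k}
\end{align}
The numbers $w_j := \| A_n^\top u_j \|^2$ lie in $[0, 1]$ and sum to $k$. Since $V^\top A_n = H$, we have
\begin{align*}
    \sum_{j > k} w_j = \sum_{j \leq k} (1 - w_j) = k - \tr(H^2) \geq k - \tr(H) = \frac{1}{2} \| A_n - V \|_F^2,
\end{align*}
and therefore
\begin{align*}
    \tr(V^\top K V) - \tr(A_n^\top K A_n) = \sum_{j \leq k} d_j (1 - w_j) - \sum_{j > k} d_j w_j \geq \frac{d_k - d_{k+1}}{2} \| A_n - V \|_F^2.
\end{align*}
Replacing $K$ by $K_n$ changes the left-hand side by $\tr\{ (V - A_n)^\top (K_n - K)(V + A_n) \}$, which is at most $2 \| K_n - K \|_F \| A_n - V \|_F$ in absolute value. Thus \eqref{eq:second_k} and \eqref{eq:WK} give $A_n - V = \Op(\delta_n)$, while \eqref{eq:first_k} gives $E_n = \Op(\delta_n)$. The claim follows from $B_n - W V = E_n + W_n (A_n - V) + (W_n - W) V$.

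(ii) Put $R_n := O_n Q_n$ and $D := \mathrm{diag}(d_1, \dots, d_k)$. By (i), $A_n Q_n = U R_n + \Op(\delta_n)$, so the diagonal matrix $\Delta_n := Q_n^\top A_n^\top K_n A_n Q_n$ equals $R_n^\top D R_n + \Op(\delta_n)$. Weyl's inequality, $| \phi_j(X) - \phi_j(Y) | \leq \| X - Y \|_2$ for symmetric $X, Y$, then gives $\Delta_n = D + \Op(\delta_n)$. Hence $D R_n - R_n D = \Op(\delta_n)$. The $(i, j)$ element of this matrix is $(d_i - d_j)(R_n)_{ij}$, so the off-diagonal elements of $R_n$ are $\Op(\delta_n)$. The columns of $R_n$ are unit vectors, whence $0 \leq 1 - |(R_n)_{jj}| \leq \sum_{i \neq j} |(R_n)_{ij}|$ and $R_n = J_n + \Op(\delta_n)$ for suitable sign matrices $J_n$. Finally, \eqref{eq:first_k} used optimality in $B$ only, so it also holds for the residual $\tilde{B}_n - W_n A_n Q_n$. Therefore $\tilde{B}_n = W_n A_n Q_n + \Op(\delta_n) = W U J_n + \Op(\delta_n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:robust}]
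Setting the $m$th column of the residual to zero cannot decrease the criterion, so Lemma~\ref{lem:square} gives
\begin{align*}
    (\beta_m - W \alpha_m)^\top S_2 (\beta_m - W \alpha_m) + \lambda_m \| \beta_m \|_1 \leq \lambda_m \| W \alpha_m \|_1.
\end{align*}
If $\lambda_m > 0$, this implies $\| \beta_m \|_1 \leq \| W \alpha_m \|_1$, and if $\lambda_m = 0$, it implies $\beta_m = W \alpha_m$. In both cases $\| \beta_m \| \leq \sqrt{p} \, \| W \alpha_m \|$. Squaring and summing over $m$, we obtain $\| B \|_F \leq \sqrt{p} \, \| W A \|_F \leq \sqrt{p} \, \| W \|_F$.
\end{proof}

\end{document}
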